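# A DIRECT PROOF OF THE D-GAP ERROR BOUND FOR STRONGLY MONOTONE LIPSCHITZ GENERALIZED VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Solodov proved that the square root of the D-gap function is a global error bound for a generalized variational inequality whose data are strongly monotone and Lipschitz-continuous with respect to a solution. We prove this theorem, with a smaller constant, by evaluating the regularized subproblem at one convex combination and completing a square. The proof uses no proximal points, no subgradients and no intermediate bound on the natural residual. The same estimate also gives Solodov's error bounds for the natural residual and the regularized-gap function, each under its original hypotheses.

**Key words.** Generalized variational inequality, D-gap function, error bound.

**AMS subject classifications.** 90C33, 49J40.

## 1 Introduction

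Throughout, $\mathcal H$ is a real Hilbert space, $F,g:\mathcal H\to\mathcal H$ are mappings, and $f:\mathcal H\to(-\infty,+\infty]$ is proper and convex. A point $x$ solves the generalized variational inequality GVIP$(F,g,f)$ if $g(x)\in\mathrm{dom}(f)$ and

$$\langle F(x),y-g(x)\rangle+f(y)-f(g(x))\ge0\quad\forall\,y\in\mathcal H. \tag{1}$$

The classical variational inequality is the case where $g$ is the identity and $f$ is the indicator of a closed convex set.

A *merit function* is a nonnegative function that vanishes exactly at the solutions. Solodov [13] studied three of them for (1): the norm of the natural residual $R_\alpha$, the regularized-gap function $G_\alpha$, and the D-gap function $H_{\alpha,\beta}$. He showed that each provides an *error bound*, that is, it controls the distance to the solution. His concluding result [13, Theorem 7] assumes that $F$ is $g$-strongly monotone with modulus $\mu$ and that $F,g$ are Lipschitz-continuous with modulus $L$, all with respect to a solution $\bar x$ (see (4)–(6) below). It states that

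$$\|x-\bar x\|\le\frac L\mu\Big(1+\frac1\beta\Big)\sqrt{\frac{2\alpha\beta}{\alpha-\beta}}\,\sqrt{H_{\alpha,\beta}(x)}\quad\forall\,x\in\mathcal H,\ \alpha>\beta>0. \tag{2}$$

For the classical problem, D-gap error bounds are due to Peng [12] and to Yamashita, Taji and Fukushima [15]. Extensions to broader problems include [6, 14].

The shortest earlier proof of (2) known to us has four steps:

1. Solve a regularized subproblem to obtain a proximal point.
2. Characterize that point by a subgradient inequality.
3. Combine this inequality with (1) to bound the error by the natural residual, in the manner of Pang [11].
4. Bound the residual by the D-gap function.

This is the route of [13]. Its fourth step can be shortened by the exchange argument of [15], which leaves the first three in place.

Our proof needs none of these steps. We take an *arbitrary* point of $\mathrm{dom}(f)$, move it a fixed fraction of the way towards $g(\bar x)$, and compare objective values. **The whole proof of (2) consists of Lemma 2 and the completion of a square in Theorem 7.** It also improves the constant, which now stays bounded as $\beta\downarrow0$ for fixed $\alpha$. The other statements below recover the remaining theorems of [13] and are not used to prove (2).

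Testing a regularized model on a segment that ends at a solution is a familiar device in the analysis of gradient methods; see Nesterov [10]. The endpoint $g(\bar x)$ itself is the test point in [13, Theorem 5]. What we add is that, when the segment may start anywhere, the device estimates the *difference* of two optimal values directly. We have not found this argument in the literature.

We use the following notation. For fixed $x\in\mathcal H$ and $\alpha>0$, put

$$\varphi(y):=f(y)+\langle F(x),y-g(x)\rangle,\qquad q_\alpha(y):=\varphi(y)+\frac{\|y-g(x)\|^2}{2\alpha},\qquad m_\alpha:=\inf_{y}q_\alpha(y). \tag{3}$$

The function $\varphi$ is convex, and $x$ is a solution exactly when $g(x)$ minimizes $\varphi$. If the problem has a solution, then (1) gives $f$ a continuous affine minorant, so $m_\alpha$ is finite for all $x$ and $\alpha$.

## 2 Natural residual

Up to a constant, $q_\alpha(y)$ equals $f(y)+\frac1{2\alpha}\|y-(g(x)-\alpha F(x))\|^2$. Its minimizer $p_\alpha$, unique by strict convexity, is therefore the proximal point of $g(x)-\alpha F(x)$. The natural residual is

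$$R_\alpha(x):=g(x)-p_\alpha .$$

As in [13], statements that involve the residual presuppose that this minimizer exists. It does whenever $f$ is lower semicontinuous [9]. Lemma 2 and Theorems 5 and 7 do not require its existence.

We begin with the zeroes of the residual [13, Theorem 1]. The argument is standard.

**Theorem 1** *For any $\alpha>0$, the solutions of GVIP$(F,g,f)$ are the zeroes of $R_\alpha$.*

**Proof.** If $g(x)$ minimizes $\varphi$, then it minimizes $q_\alpha$. Conversely, suppose $g(x)$ minimizes $q_\alpha$. For $y\in\mathrm{dom}(f)$ and $s\in(0,1]$, comparison with the point $(1-s)g(x)+sy$ gives

$$0\le s\big(\varphi(y)-\varphi(g(x))\big)+\frac{s^2}{2\alpha}\|y-g(x)\|^2 .$$

Dividing by $s$ and letting $s\downarrow0$ shows that $g(x)$ minimizes $\varphi$. ∎

The error bounds use the following conditions from [13]. Here $\bar x$ is a solution, $\mu,L>0$, and $x$ ranges over $\mathcal H$:

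$$\langle F(x)-F(\bar x),g(x)-g(\bar x)\rangle\ge\mu\|x-\bar x\|^2, \tag{4}$$

$$\|g(x)-g(\bar x)\|\le L\|x-\bar x\|, \tag{5}$$

$$\|F(x)-F(\bar x)\|\le L\|x-\bar x\|. \tag{6}$$

We abbreviate

$$d:=\|x-\bar x\|,\qquad \delta:=\mu d/L .$$

All three error bounds follow from the next estimate.

**Lemma 2** *Let $\bar x$ be a solution satisfying (4) and (5). Let $x\in\mathcal H$, $y\in\mathrm{dom}(f)$ and $r:=\|y-g(x)\|$. If $r>0$, assume (6) as well. Then*

$$m_\alpha\le\varphi(y)-t(\delta-r)+\frac{(r+t)^2}{2\alpha}\quad\forall\,t\in[0,Ld],\ \alpha>0. \tag{7}$$

**Proof.** Apply (1) at $\bar x$, and then (4) and (6):

$$\begin{aligned}
\varphi(y)-\varphi(g(\bar x))&\ge\langle F(x)-F(\bar x),\,y-g(\bar x)\rangle\\
&=\langle F(x)-F(\bar x),\,g(x)-g(\bar x)\rangle+\langle F(x)-F(\bar x),\,y-g(x)\rangle\\
&\ge\mu d^2-Ldr=Ld(\delta-r).
\end{aligned}$$

Write $t=sLd$ with $s\in[0,1]$, and let $z:=(1-s)y+s\,g(\bar x)$. By convexity and (5),

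$$\varphi(z)\le\varphi(y)-t(\delta-r),\qquad\|z-g(x)\|\le(1-s)r+sLd\le r+t .$$

Since $m_\alpha\le q_\alpha(z)$, this proves (7). ∎

Starting the segment at the proximal point gives [13, Theorem 2].

**Theorem 3** *If $\bar x$ is a solution satisfying (4)–(6), then*

$$\|x-\bar x\|\le\frac L\mu\Big(1+\frac1\alpha\Big)\|R_\alpha(x)\|\quad\forall\,x\in\mathcal H,\ \alpha>0 .$$

**Proof.** We may assume $d>0$. Take $y=p_\alpha$, so that $r=\|R_\alpha(x)\|$ and $m_\alpha=\varphi(y)+r^2/(2\alpha)$. After division by $t>0$, inequality (7) reads $\delta\le(1+1/\alpha)r+t/(2\alpha)$. Let $t\downarrow0$. ∎

## 3 Regularized-gap function

The regularized-gap function originates with Auchmuty [1] and Fukushima [3]. In the notation (3), its extension to (1) in [13] is

$$G_\alpha(x):=f(g(x))-m_\alpha=q_\alpha(g(x))-m_\alpha\in[0,+\infty]. \tag{8}$$

It is infinite when $g(x)\notin\mathrm{dom}(f)$, so in both proofs of this section we may assume $g(x)\in\mathrm{dom}(f)$. We first compare it with the residual, as in [13, Theorem 4].

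**Theorem 4** *For all $x\in\mathcal H$ and $\alpha>0$,*

$$G_\alpha(x)\ge\frac1{2\alpha}\|R_\alpha(x)\|^2 .$$

*The zeroes of $G_\alpha$ are the solutions of GVIP$(F,g,f)$.*

**Proof.** Let $r:=\|R_\alpha(x)\|$ and $s\in(0,1]$. Comparing the values of $q_\alpha$ at $p_\alpha$ and at $(1-s)p_\alpha+s\,g(x)$ gives

$$0\le s\big(f(g(x))-\varphi(p_\alpha)\big)-\frac{(2s-s^2)r^2}{2\alpha}=s\Big(G_\alpha(x)-\frac{(1-s)r^2}{2\alpha}\Big).$$

Divide by $s$ and let $s\downarrow0$. Finally, by (8), $G_\alpha(x)=0$ means that $g(x)=p_\alpha$, so Theorem 1 applies. ∎

Starting the segment at $g(x)$ removes the need for (6). The first bound below is [13, Theorem 5], obtained with the same test point as there. The second covers the remaining values of $\alpha$; compare [5] for the classical problem.

**Theorem 5** *If $\bar x$ is a solution satisfying (4) and (5), then for all $x\in\mathcal H$,*

$$\|x-\bar x\|\le\sqrt{\frac{2\alpha}{2\alpha\mu-L^2}}\,\sqrt{G_\alpha(x)}\qquad\text{if }\alpha>\frac{L^2}{2\mu},$$

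$$\|x-\bar x\|\le\frac L\mu\sqrt{\frac2\alpha}\,\sqrt{G_\alpha(x)}\qquad\text{if }0<\alpha\le\frac{L^2}{\mu}.$$

**Proof.** With $y=g(x)$, inequality (7) reads $G_\alpha(x)\ge t\delta-t^2/(2\alpha)$ for $t\in[0,Ld]$. The choice $t=Ld$ gives $G_\alpha(x)\ge(\mu-L^2/(2\alpha))d^2$. If $\alpha\le L^2/\mu$, the choice $t=\alpha\delta$ is admissible and gives $G_\alpha(x)\ge\alpha\delta^2/2$. ∎

## 4 D-gap function

The D-gap function grew out of the implicit Lagrangian of Mangasarian and Solodov [8]; see [12, 15]. For $\alpha>\beta>0$ we set

$$H_{\alpha,\beta}(x):=m_\beta-m_\alpha \tag{9}$$

whenever both infima are finite. When the proximal points exist, this is $q_\beta(p_\beta)-q_\alpha(p_\alpha)$, which is exactly the definition in [13, formula (8)].

For completeness we include the comparison with the residual [13, Theorem 6]. The proof is the exchange argument of [15]; see also [2, Chapter 10] and the survey [4] for background.

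**Theorem 6** *For all $x\in\mathcal H$ and $\alpha>\beta>0$,*

$$\frac12\Big(\frac1\beta-\frac1\alpha\Big)\|R_\beta(x)\|^2\le H_{\alpha,\beta}(x)\le\frac12\Big(\frac1\beta-\frac1\alpha\Big)\|R_\alpha(x)\|^2 .$$

*The zeroes of $H_{\alpha,\beta}$ are the solutions of GVIP$(F,g,f)$.*

**Proof.** Since $m_\alpha\le q_\alpha(p_\beta)$ and $m_\beta\le q_\beta(p_\alpha)$,

$$q_\beta(p_\beta)-q_\alpha(p_\beta)\le m_\beta-m_\alpha\le q_\beta(p_\alpha)-q_\alpha(p_\alpha).$$

By (3), these are the stated inequalities. Theorem 1 then identifies the zeroes. ∎

We now prove the main result, using only Lemma 2.

**Theorem 7** *If $\bar x$ is a solution satisfying (4)–(6), then*

$$\|x-\bar x\|\le\frac L\mu\sqrt{\frac{2(1+\alpha)(1+\beta)}{\alpha-\beta}}\,\sqrt{H_{\alpha,\beta}(x)}\quad\forall\,x\in\mathcal H,\ \alpha>\beta>0. \tag{10}$$

*In particular, (2) holds.*

**Proof.** Put

$$a:=1+\frac1\alpha,\qquad b:=1+\frac1\beta,\qquad\kappa:=\frac{ab}{b-a}=\frac{(1+\alpha)(1+\beta)}{\alpha-\beta}>1 .$$

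Conditions (4)–(6) give $\mu d^2\le L^2d^2$, so $t:=\delta/\kappa$ lies in $[0,Ld]$. For every $y\in\mathrm{dom}(f)$, with $r=\|y-g(x)\|$, Lemma 2 yields

$$\begin{aligned}
q_\beta(y)-m_\alpha&\ge t\delta+\frac{b-a}{2}\,r^2-atr-\frac{t^2}{2\alpha}\\
&\ge t\delta-\frac{a^2t^2}{2(b-a)}-\frac{at^2}{2}\\
&=t\delta-\frac{\kappa t^2}{2}=\frac{\delta^2}{2\kappa}.
\end{aligned}$$

In the second line we completed the square in $r$ and used $1/\alpha\le a$. Taking the infimum over $y$ gives $H_{\alpha,\beta}(x)\ge\delta^2/(2\kappa)$, which is (10). The constant in (10) is $\sqrt{a/b}<1$ times the constant in (2). ∎

We close by noting that the proofs of Lemma 2 and of Theorems 5 and 7 use neither completeness nor any identity special to Hilbert norms. With (8) and (9) as definitions, they hold unchanged in any real normed space, with $F$ taking values in the dual. For earlier work on D-gap functions in Banach spaces, see Konnov and Pinyagina [7].

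## References

[1] G. Auchmuty. Variational principles for variational inequalities. *Numerical Functional Analysis and Optimization*, 10:863–874, 1989.

[2] F. Facchinei and J.-S. Pang. *Finite-Dimensional Variational Inequalities and Complementarity Problems*, volumes I and II. Springer, New York, 2003.

[3] M. Fukushima. Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems. *Mathematical Programming*, 53:99–110, 1992.

[4] M. Fukushima. Merit functions for variational inequality and complementarity problems. In G. Di Pillo and F. Giannessi, editors, *Nonlinear Optimization and Applications*, pages 155–170. Plenum, New York, 1996.

[5] L.R. Huang and K.F. Ng. Equivalent optimization formulations and error bounds for variational inequality problems. *Journal of Optimization Theory and Applications*, 125:299–314, 2005.

[6] S.A. Khan, J. Iqbal, and Y. Shehu. Mixed quasi-variational inequalities involving error bounds. *Journal of Inequalities and Applications*, 2015. doi:10.1186/s13660-015-0945-4.

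[7] I.V. Konnov and O.V. Pinyagina. D-gap functions and descent methods for a class of monotone equilibrium problems. *Lobachevskii Journal of Mathematics*, 13:57–65, 2003.

[8] O.L. Mangasarian and M.V. Solodov. Nonlinear complementarity as unconstrained and constrained minimization. *Mathematical Programming*, 62:277–297, 1993.

[9] J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bulletin de la Société Mathématique de France*, 93:273–299, 1965.

[10] Yu. Nesterov. Gradient methods for minimizing composite functions. *Mathematical Programming*, 140:125–161, 2013.

[11] J.-S. Pang. A posteriori error bounds for the linearly-constrained variational inequality problem. *Mathematics of Operations Research*, 12:474–484, 1987.

[12] J.-M. Peng. Equivalence of variational inequality problems to unconstrained minimization. *Mathematical Programming*, 78:347–355, 1997.

[13] M.V. Solodov. Merit functions and error bounds for generalized variational inequalities. *Journal of Mathematical Analysis and Applications*, 287:405–414, 2003. Numbering refers to the manuscript dated September 19, 2001.

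[14] V.M. Tam and J.-S. Chen. On the D-gap functions for variational-hemivariational inequalities with an application to contact mechanics. *Pacific Journal of Optimization*, 20:489–512, 2024.

[15] N. Yamashita, K. Taji, and M. Fukushima. Unconstrained optimization reformulations of variational inequality problems. *Journal of Optimization Theory and Applications*, 92:439–456, 1997.
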